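# THE LATENT-SUBGRAPH CRITERION HAS A SOUND QUASI-POLYNOMIAL RELAXATION WHEN THERE ARE FEW LOADING TYPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The latent-subgraph criterion of Sturma and Drton certifies rational identifiability in linear structural equation models by exhibiting a set of latent nodes that separates instruments from proxies. The known search for such a witness takes time exponential in the size of the separator. We remove this dependence when the observed nodes have few *types*. The type of a node is its set of latent parents, not counting those that only correlate two errors. With $n$ nodes and $q$ types, our algorithm runs in time $n^{O(q\log^2 n)}$, accepts every graph that the unrestricted criterion accepts, and accepts only rationally identifiable graphs. The number of latent variables, the edges among them, the edges among observed variables and the error correlations are arbitrary, and cycles are allowed. If no latent node has an observed parent, the algorithm is deterministic and uses only counting and maximum flows. Otherwise one step is randomised, with one-sided error. The criterion itself is NP-hard already for $q=1$, and the algorithm does not decide it. It relies on a new graphical identification theorem, in which the separation may fail on a sparse set of instrument–proxy pairs. We do not obtain polynomial time, and we do not construct identifying formulas.

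## 1. Introduction

**1.1. Two obstacles to efficient identification.** In a linear structural equation model with latent variables, one asks which causal effects are rational functions of the observed covariance matrix. The latent-factor half-trek criterion of Barber, Drton, Sturma and Weihs [3] gives a sufficient condition when the latent nodes are sources. The latent-subgraph criterion (LSC) of Sturma and Drton [2] extends it to arbitrary latent structure. Both ask for instruments $Y$, proxies $Z$, and $k$ latent nodes that block every latent trek between them.

Two things make the criterion expensive. The first is that each candidate is tested by an integer program. Sturma and Drton conjectured that its linear relaxation suffices, and [1] refutes this. The second would remain had the conjecture been true: there are $n^{O(k)}$ candidates [2, Remark 4.8], and without a bound on $k$ the problem is NP-complete [3]. A confounder of dimension $r$ that affects all observed variables forces $k\ge r$. The search is therefore costly under high-dimensional dense confounding, where explicit latent variables are most needed.

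An efficient algorithm need not decide the criterion. It is enough that it accepts whenever the criterion holds, and only when the effects are identifiable. We construct such an algorithm, with a running time that does not depend on $k$.

**1.2. Results.** Regard a latent source with at most two children, all observed, as an error correlation. The *type* of an observed node is its set of other latent parents. A model with any number of pervasive factors has one type. Adding any number of group factors on each of $q$ groups that partition the observed nodes gives $q$ types. We prove the following.

- A *tolerant criterion*, which permits a sparse set of unblocked treks, implies rational identifiability in every graph (Theorem 3.2).
- In a graph with $q$ types, an algorithm running in time $n^{O(q\log^2 n)}$ certifies every effect that the LSC certifies, with no bound on the separators. It is deterministic if no latent node has an observed parent, and has one-sided error otherwise (Theorem 4.1 and Corollary 4.2).
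- In any graph whose latent nodes are sources, deterministic time $n^{O(2^m\log^2 n)}$ suffices to cover all separators whose nodes have at most $m$ distinct sets of children (Corollary 4.3).

Section 5 shows that the LSC is NP-hard for $q=1$, and that the tolerant criterion holds in graphs where the LSC fails.

**1.3. Method and earlier work.** We branch on nodes that have many unblocked treks, as in the container method of Kleitman and Winston [6]. This stops at sets of instruments and proxies with few unblocked treks between them. The main work is to show that these remaining treks are harmless.

That proof is a uniqueness argument for low-rank matrix completion, and it borrows two ideas from rigidity theory. One is that generic data determine the tangent space of the model [7, 8]; see [9] for its use in matrix completion. The other is Tanigawa's observation that local uniqueness after deleting a vertex can give global uniqueness [10]. We obtain local uniqueness by specialising the loadings to satisfy Reed–Solomon parity checks on groups of proxies. The connection between matrix completion and tensor codes is developed in [11].

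Two recent approaches go in other directions. Hochsprung et al. [4] extend the criterion of [3] to proxies with unidentified parents. Hollering, Misra and Sturma [5] find identifying formulas of a prescribed degree in quasi-polynomial time, whereas the determinants used by the LSC grow with $k$.

**1.4. What is not claimed.** This falls short of a polynomial-time replacement for the LSC on all graphs. The bound is quasi-polynomial only when the number of types is polylogarithmic. The algorithm proves that a rational formula exists and does not output one. We do not claim to subsume the criteria of [4], and the constants are not optimised.

## 2. The model and the criterion

Let $G$ be a directed graph with observed nodes $\mathcal O$ and latent nodes $\mathcal L$, and let $n=|\mathcal O|+|\mathcal L|\ge2$. The model is $X=\Lambda^\top X+\varepsilon$. Here $\Lambda=(\lambda_{uw})$ is supported on the edges, and the $\varepsilon_u$ are independent with variances $\phi_u$. The matrix of *semi-direct effects* is
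$$\bar\Lambda=\Lambda_{\mathcal{OO}}+\Lambda_{\mathcal{OL}}(I-\Lambda_{\mathcal{LL}})^{-1}\Lambda_{\mathcal{LO}}.$$
Put $\xi=(I-\Lambda_{\mathcal{LL}})^{-\top}\varepsilon_{\mathcal L}$ and $\eta=(I-\bar\Lambda)^\top X_{\mathcal O}$. Then [2, Section 2.1]
$$\eta_u=\varepsilon_u+\sum_{h\in\mathcal L}\lambda_{hu}\xi_h .\tag{1}$$

Let $F$ be the field of real rational functions of the parameters. Let $K\subseteq F$ be the subfield generated over $\mathbb R$ by the observed covariances. A quantity is *rationally identifiable* if it lies in $K$. An observed node is *solved* if its column of $\bar\Lambda$ has entries in $K$.

The subgraph $G_{\rm lat}$ consists of the edges with latent tail. A *trek* from $u$ to $w$ is a pair of directed paths from a common *top*, the left part ending at $u$ and the right part at $w$. It is *latent* if both parts lie in $G_{\rm lat}$. Treks are *disjoint* if their left parts are pairwise vertex-disjoint and so are their right parts. A pair $(H_1,H_2)$ *blocks* a trek if the left part meets $H_1$ or the right part meets $H_2$.

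Fix a set $S$ of solved nodes and an observed node $v\notin S$. Let $P$ be the support of column $v$ of $\bar\Lambda$. For $y\in S$ put $A(y)=\{y\}$. For $y\in\mathcal O\setminus S$ let $A(y)$ be the set of observed ancestors of $y$, including $y$. Write $A(Y)=\bigcup_{y\in Y}A(y)$, and note that $A(A(Y))=A(Y)$.

**Definition 2.1** ([2]). A *witness* for $v$ over $S$ is a tuple $(Y,Z,H_1,H_2)$ with $Y\subseteq\mathcal O$, $Z\subseteq S$ and $H_1,H_2\subseteq\mathcal L$, such that:

(i) $|Y|=|P|+|Z|$, $|Z|=|H_1|+|H_2|$ and $Z\cap P=\emptyset$;

(ii) $(H_1,H_2)$ blocks every latent trek from $A(Y)$ to $Z\cup\{v\}$;

(iii) there are $|Y|$ disjoint treks from $Y$ to $P\cup Z$ whose left parts lie in $G_{\rm lat}$, and those ending in $Z$ are latent.

This combines [2, Definition 3.4] with the hypothesis of [2, Theorem 3.5]. The use of $A(Y)$ in (ii) expresses their requirement that every extended latent reachable instrument be solved. Latent nodes cannot block the one-node trek at an observed node, so $A(Y)$ is disjoint from $Z\cup\{v\}$. The graph is *LSC-identifiable* if its observed nodes can be ordered so that each has a witness over its predecessors. A witness remains a witness when $S$ grows.

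By (i)–(iii), the $|Z|$ treks ending in $Z$ are each blocked exactly once, and each element of $H_1$ or $H_2$ blocks exactly one of them.

A *nuisance set* is a set $E$ of latent nodes that have no parents and only observed children. Given $E$, the *type* $\tau(u)$ of an observed node $u$ is its set of parents in $\mathcal L\setminus E$. We write
$$\gamma_u=(\lambda_{hu})_{h\in\tau(u)},\qquad \eta^0_u=\sum_{h\in\tau(u)}\lambda_{hu}\xi_h .$$
A witness has *width at most $q$* if $H_1\cup H_2$ avoids $E$ and at most $q$ types occur in $A(Y)\cup Z$. The types in Section 1 refer to the set $E_2$ of all latent sources with at most two children, all observed.

**Lemma 2.2.** *If $v$ has a witness over $S$, it has one in which $H_1\cup H_2$ avoids $E_2$.*

*Proof.* A node $e\in E_2\cap(H_1\cup H_2)$ blocks one of the treks ending in $Z$. This trek is $y\leftarrow e\to z$, so $y$ and $z$ are the only children of $e$. Delete $y$, $z$ and $e$ from the tuple. Conditions (i) and (iii) persist. So does (ii), because $y\notin Z\cup\{v\}$ and hence no latent trek ending in $(Z\setminus\{z\})\cup\{v\}$ contains $e$. Repeat. □

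The next lemma is the usual Cauchy–Binet argument; compare [12] and [2, Section 6].

**Lemma 2.3.** *Let $\pi_1,\dots,\pi_m$ be disjoint treks starting at observed nodes $y_i$, with left parts in $G_{\rm lat}$. If $\pi_i$ ends at $w$, let $g_i$ be one of:*

- *$X_w$;*
- *$\xi_w$, provided $w\in\mathcal L$ and $\pi_i$ is latent;*
- *$\eta^0_w$, provided $w\in\mathcal O$ and $\pi_i$ is latent with top in $\mathcal L\setminus E$.*

*As a polynomial in the $\phi_u$, $\det(\operatorname{Cov}(\eta_{y_i},g_j))$ has a coefficient that is a product of two nonzero minors. They are formed from the coefficients of $\varepsilon_u$, with $u$ ranging over the tops, in the $\eta_{y_i}$ and in the $g_j$ respectively.*

*Proof.* By Cauchy–Binet, the product of these minors is the coefficient of the product of the $\phi_u$ over the tops. Give the edges of the left parts weight $1$ and all other edges weight $0$. The first matrix becomes the identity. The same specialisation for the right parts shows that the second minor is nonzero. □

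Call a subspace of $F^N$ *identified* if it has a basis in $K^N$. Sums, intersections, and images and preimages under coordinate projections preserve this property. A *derivation* is an $F$-linear combination of the partial derivatives in the parameters.

**Lemma 2.4.** *If $x\in K^N$, then $\{\partial x:\partial\text{ a derivation}\}$ is identified.*

*Proof.* Choose a transcendence basis $\kappa_1,\dots,\kappa_m$ of $K$ over $\mathbb R$. Then $\partial x=\sum_i(\partial\kappa_i)\,\partial x/\partial\kappa_i$, and $\partial x/\partial\kappa_i\in K^N$ by implicit differentiation. The $\kappa_i$ extend to a transcendence basis of $F$, so the values $\partial\kappa_i\in F$ can be prescribed freely. □

## 3. The tolerant criterion

**3.1. The statement.** Fix a nuisance set $E$. We say that $y$ *conflicts with* $z$ if some node of $A(y)$ equals $z$ or has a common parent with $z$ in $E$. In a witness whose separator avoids $E$, no node of $A(Y)$ conflicts with a node of $Z\cup\{v\}$. We will allow conflicts in exchange for spare nodes.

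A *configuration* consists of sets $R\subseteq\mathcal O$ and $C\subseteq S$, which may overlap, and integer quotas $a_\tau,b_\tau\ge0$ for each type. Write $R(\tau)$ and $C(\tau)$ for the nodes of type $\tau$. We require the three *slacks*
$$s_\tau=|R(\tau)|-a_\tau,\qquad t_\tau=|C(\tau)|-b_\tau,\qquad u_\tau=|R(\tau)\cup C(\tau)|-a_\tau-b_\tau$$
to be nonnegative. Split $C(\tau)$ into an *inner* and an *outer cell*, with *budgets* $w$:
$$I_\tau=C(\tau)\cap R,\quad w(I_\tau)=\min(t_\tau,|I_\tau|);\qquad O_\tau=C(\tau)\setminus R,\quad w(O_\tau)=\min(t_\tau,u_\tau).$$
A *conflict* is a pair $(y,z)\in R\times C$ in which $y$ conflicts with $z$.

Let $J=\bigcup_{z\in C\cup\{v\}}\tau(z)$. Let $k$ be the largest number of disjoint latent treks from $A(R)$ to $J$. Finally, put
$$d=\lceil2\log_2n\rceil+2,\qquad \delta=\frac1{600d}.$$

**Definition 3.1.** A configuration satisfies the *tolerant criterion* for $v$ if the following hold.

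(T1) No node of $R$ conflicts with $v$.

(T2) There are $|P|+k$ disjoint treks from $\{y\in R:A(y)\subseteq R\}$ to $P\cup J$ whose left parts lie in $G_{\rm lat}$, and those ending in $J$ are latent.

(T3) There are $k$ disjoint latent treks, with tops in $\mathcal L\setminus E$, from a set with $a_\tau$ nodes of each type $\tau$ to a set with $b_\tau$ nodes of each type $\tau$.

(T4) Each $y\in R$ has at most $\delta w(D)$ conflicts in each cell $D$. Each $z\in C$ has at most $\delta s_\tau$ conflicts in each $R(\tau)$.

(T5) Each product $R(\tau)\times D$, with $D$ a cell, contains at most $2\delta s_\tau w(D)$ conflicts.

Nodes of the same type have the same parents in $\mathcal L\setminus E$. Hence (T3) does not depend on which two sets are chosen.

**Theorem 3.2.** *Let the nodes of $S$ be solved. If some configuration satisfies the tolerant criterion for $v$, then $v$ is solved.*

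For the proof, let $\rho_y=\eta_y$ if $y\in S$ and $\rho_y=X_y$ otherwise. Thus $\rho_y$ is a linear combination of the $\eta_u$ with $u\in A(y)$. With rows indexed by $R$, define
$$M=\operatorname{Cov}(\rho_R,\eta_{C\cup\{v\}}),\quad Q=\operatorname{Cov}(\rho_R,\eta^0_{C\cup\{v\}}),\quad B=\operatorname{Cov}(\rho_R,X_P),\quad c_h=\operatorname{Cov}(\rho_R,\xi_h).$$
The entries of $B$ and of $M_{R,C}$ lie in $K$. By (1),
$$M_{yz}=Q_{yz}\quad\text{whenever $y$ does not conflict with $z$.}\tag{2}$$

Column $z$ of $Q$ is $\sum_{h\in\tau(z)}\lambda_{hz}c_h$. It lies in
$$U=\operatorname{span}\{c_h:h\in J\}\subseteq F^R .$$
The trek separation theorem [12, 13] states that the generic rank of a covariance submatrix is the largest number of disjoint treks between its two index sets. Applied in $G_{\rm lat}$, it gives $\dim U\le k$.

We will show that $U$ is identified, although the entries of $Q$ at conflicts are not observed.

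**3.2. Grouping the proxies.** For $\Gamma\subseteq C$, let $N(\Gamma)$ be the set of nodes of $R$ that conflict with some node of $\Gamma$. Write $N(z)=N(\{z\})$.

**Lemma 3.3.** *Assume (T4) and (T5). Some subset $C'\subseteq C$ can be partitioned into a set $C_0$ with $N(C_0)=\emptyset$ and a family of groups, each consisting of at least $d$ nodes of one type, with the following properties. Here a set is called* thin *if it misses at least $d$ nodes of every group.*

(a) *Each $y\in R$ has fewer than $d$ conflicts in each group.*

(b) *$C'$ has a thin subset with $b_\tau$ nodes of each type $\tau$.*

(c) *After removing $N(\Gamma)$ for at most two groups $\Gamma$, the set $R$ still has a thin subset with $a_\tau$ nodes of each type $\tau$.*

*Proof.* Let $C_0$ be the union of the cells without conflicts. Consider any other cell $D$. By (T4), its budget $w$ is at least $600d$. Put $g=\lfloor w/(8d)\rfloor\ge w/(16d)$, and assign the nodes of $D$ independently and uniformly to $g$ parts.

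We use Chernoff's bound in the following form. A sum of independent $[0,1]$-valued variables with mean $\mu$ reaches $x\ge6\mu$ with probability at most $(e\mu/x)^x\le2^{-x}$. Fix a part.

- The number of conflicts of a given $y$ in the part has mean at most $\delta w/g\le16/600$. It reaches $d$ with probability at most $2^{-d}$.
- If $s_\tau>0$, count the conflicts between $R(\tau)$ and the part, and divide by $\delta s_\tau$. Each node of $D$ contributes at most $1$ by (T4). The mean is at most $2w/g\le32d$ by (T5). So the quotient reaches $200d$ with probability at most $2^{-d}$. If $s_\tau=0$, there are no such conflicts.

There are at most $2n^2$ of these events, and $2n^2\,2^{-d}<1$. Fix a partition avoiding all of them. Every part $\Gamma$ then satisfies (a) and
$$|N(\Gamma)\cap R(\tau)|\le200d\,\delta s_\tau=s_\tau/3\quad\text{for all }\tau.\tag{3}$$

In an outer cell, keep all parts. In an inner cell $I_\tau$, keep the $g_\tau=\lceil s_\tau/(7d)\rceil$ largest parts, or all parts if $g\le g_\tau$. The groups are the kept parts with at least $d$ nodes.

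For (b), a thin set can use all but at most $d$ nodes of each kept part. It can therefore use at least $|O_\tau|-w(O_\tau)/8$ nodes of $O_\tau$. If no part of $I_\tau$ was left out, it can use at least $|C(\tau)|-t_\tau/4\ge b_\tau$ nodes of type $\tau$. Otherwise the $g_\tau$ kept parts have average size at least $|I_\tau|/g\ge8d$. They supply at least $7dg_\tau\ge s_\tau$ nodes, so the total is at least $s_\tau+|O_\tau|-u_\tau=b_\tau$.

For (c), only inner groups meet $R$. If $I_\tau\ne\emptyset$, its nodes conflict with themselves, so $s_\tau\ge600d$ by (T4). Making $R(\tau)$ thin thus costs at most $dg_\tau\le s_\tau/7+d\le s_\tau/3$ nodes. By (3), two sets $N(\Gamma)$ cost at most $2s_\tau/3$ more. □

**3.3. The unobserved entries cannot move.** Assume the tolerant criterion and fix groups as in Lemma 3.3. Choose distinct real numbers $\alpha_z$ for $z\in C'$. Let $\Theta_0$ be the linear space of parameter values at which every edge with an observed tail has weight zero and
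$$\sum_{z\in\Gamma}f(\alpha_z)\,\gamma_z=0\quad\text{for every group $\Gamma$ and every polynomial $f$ of degree less than $d$.}\tag{4}$$
By Vandermonde's determinant, (4) determines any $d$ of the vectors $\gamma_z$ in a group and leaves the others free. So on $\Theta_0$, the loadings $\gamma_u$ of any thin set, the matrix $\Lambda_{\mathcal{LL}}$ and all variances vary independently. Also $\rho_y=\eta_y$ on $\Theta_0$.

Let $Y'\subseteq R$ and $Z'\subseteq C'$ be thin sets with $a_\tau$ and $b_\tau$ nodes of each type. Apply Lemma 2.3 to the treks of (T3). The first minor depends only on $\Lambda_{\mathcal{LL}}$ and the loadings of $Y'$. The second depends only on $\Lambda_{\mathcal{LL}}$ and the loadings of $Z'$. Neither vanishes identically on $\Theta_0$, and so neither does their product.

There are finitely many pairs $(Y',Z')$. We may therefore fix $\theta_0\in\Theta_0$, at which $Q$ is defined, such that
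$$\operatorname{rank}Q_{Y',Z'}=k\quad\text{both over $F$ and at $\theta_0$, for all such }Y',Z'.\tag{5}$$
In particular $\dim U=k$. The whole matrix $Q$ also has rank $k$ at $\theta_0$, since its larger minors vanish identically.

**Lemma 3.4.** *Let $z_0$ belong to a group, and let $Q^*$ be the submatrix of $Q$ with rows $R^*=R\setminus N(z_0)$ and columns $C^*=C'\setminus\{z_0\}$. Then $Q^*$ has rank $k$. A derivation that annihilates the entries of $Q^*$ outside the conflicts annihilates all of $Q^*$.*

*Proof.* The thin set in Lemma 3.3(b) can be chosen to avoid $z_0$, by an exchange within its group. By Lemma 3.3(c) and (5), $Q^*$ has rank $k$ over $F$ and at $\theta_0$. It keeps this rank when the rows $N(\Gamma)$ are deleted, for any group $\Gamma$.

Let $\partial$ be a derivation as in the statement, and put $\Delta=\partial Q^*$. Then $\Delta$ is supported on the conflicts. Differentiating $Q^*\nu=0$ shows that
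$$\ell^\top\Delta\,\nu=0\quad\text{whenever }\ell^\top Q^*=0\text{ and }Q^*\nu=0.\tag{6}$$
This is a linear system in the entries of $\Delta$ at the conflicts.

Take a $k\times k$ minor of $Q^*$ that is nonzero at $\theta_0$. Cramer's rule gives bases of the two kernels that specialise to bases at $\theta_0$. Hence it suffices to show that the system (6) at $\theta_0$ has only the zero solution.

Let $\Delta$ be a solution at $\theta_0$, and let $(y,z)\in R^*\times C^*$ be a conflict. Then $z$ lies in some group $\Gamma$. Let $f$ be the monic polynomial whose roots are $\alpha_{z_0}$ and the $\alpha_{z'}$ for the other nodes $z'\in\Gamma\cap C^*$ with which $y$ conflicts. By Lemma 3.3(a), $\deg f<d$.

Define $\nu_{z'}=f(\alpha_{z'})$ on $\Gamma\cap C^*$, and $\nu_{z'}=0$ elsewhere. By (4) and $f(\alpha_{z_0})=0$, we have $Q^*\nu=0$. So (6) puts $\Delta\nu$ in the column space of $Q^*$.

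The vector $\Delta\nu$ vanishes outside $N(\Gamma)$, and the rows outside $N(\Gamma)$ have rank $k$. Therefore $\Delta\nu=0$. Its $y$-th entry is $\Delta_{yz}f(\alpha_z)$, and $f(\alpha_z)\neq0$. Thus $\Delta_{yz}=0$. □

**3.4. From local to rational identification.** Lemma 3.4 is infinitesimal, and by itself would allow finitely many solutions. The deleted column $z_0$ removes that ambiguity.

**Lemma 3.5.** *The subspace $U$ is identified.*

*Proof.* With $z_0,R^*,C^*$ as above, define
$$T_{z_0}=\{\partial M_{R^*,z_0}:\ \partial M_{yz}=0\text{ for all }(y,z)\in R^*\times C^*\text{ that are not conflicts}\}.$$
It is identified by Lemma 2.4. By (2), we may replace $M$ by $Q$ in this definition. We claim that
$$\operatorname{span}\{c_h|_{R^*}:h\in\tau(z_0)\}\ \subseteq\ T_{z_0}\ \subseteq\ U|_{R^*}.\tag{7}$$

For the first inclusion, take $\partial=\partial/\partial\lambda_{hz_0}$. If $y\in R^*$, then $z_0\notin A(y)$, so $\rho_y$ does not depend on $\lambda_{hz_0}$. Neither does $\xi$. Hence $\partial Q^*=0$ and $\partial Q_{R^*,z_0}=c_h|_{R^*}$.

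For the second inclusion, $Q^*$ has rank $k=\dim U$, so $Q_{R^*,z_0}=Q^*\beta$ for some vector $\beta$ over $F$. Every derivation in the definition of $T_{z_0}$ has $\partial Q^*=0$ by Lemma 3.4. Therefore $\partial Q_{R^*,z_0}=Q^*\partial\beta\in U|_{R^*}$.

For a group $\Gamma$, consider the identified subspace
$$W_\Gamma=\{x\in F^R:\ x|_{R\setminus N(z)}\in T_z\text{ for all }z\in\Gamma\}.$$
The nodes of $\Gamma$ have the same type. By (7), $W_\Gamma$ therefore contains all columns of $Q_{R,\Gamma}$.

Conversely, let $x\in W_\Gamma$. For each $z\in\Gamma$, (7) gives a vector $x^z\in U$ that agrees with $x$ outside $N(z)$. These vectors agree with one another outside $N(\Gamma)$. The restriction of $U$ to $R\setminus N(\Gamma)$ is injective, by Lemma 3.3(c) and (5). So all the $x^z$ are equal. Each $y\in R$ lies outside $N(z)$ for some $z\in\Gamma$, by Lemma 3.3(a) and $|\Gamma|\ge d$. Hence $x=x^z\in U$.

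The columns of $Q_{R,C'}$ span $U$ by (5), and $Q_{R,C_0}=M_{R,C_0}$. Thus $U$ is the sum of the column space of $M_{R,C_0}$ and the spaces $W_\Gamma$. All of these are identified. □

*Proof of Theorem 3.2.* Suppose $y\in R$ and $A(y)\subseteq R$. We check that $\eta_y$ is an $F$-linear combination of the $\rho_u$ with $u\in R$. This is clear for $y\in S$. For $y\notin S$, the $\rho_u$ with $u\in A(y)$ lie in the span of the $\eta_u$ with $u\in A(y)$. They are independent, as one sees at $\Lambda=0$, so they span it.

At most $k$ of the treks in (T2) end in $J$, so every node of $P$ is the end of one. Lemma 2.3 now gives
$$\dim(U+\operatorname{col}B)\ge k+|P|.\tag{8}$$
Thus the columns of $B$ are independent modulo $U$. By (T1) and (2),
$$\operatorname{Cov}(\rho_R,X_v)-B\,\bar\Lambda_{P,v}=Q_{R,v}\in U.$$
By Lemma 3.5, there is a matrix $\Pi$ over $K$ with kernel $U$. Then
$$\Pi B\,\bar\Lambda_{P,v}=\Pi\operatorname{Cov}(\rho_R,X_v)$$
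is a linear system over $K$ of full column rank. Its solution $\bar\Lambda_{P,v}$ has entries in $K$. □

Condition (T2) was used only to obtain (8). The theorem remains true with (8) in its place.

## 4. The search

**Theorem 4.1.** *There is an algorithm that takes $G$, a nuisance set $E$, an integer $q\ge1$, a set $S$ of solved nodes and an observed node $v\notin S$, runs in time $n^{O(q\log^2n)}$, and has two properties.*

(a) *If it accepts, then $v$ is solved.*

(b) *If $v$ has a witness over $S$ of width at most $q$, then it accepts.*

*If no latent node has an observed parent, the algorithm is deterministic and uses only counting and maximum flows. Otherwise it is randomised: (a) always holds, and (b) holds with probability at least $1-4^{-n}$.*

*Proof.* **The algorithm.** Enumerate the $n^{O(q)}$ choices of quotas in $\{0,\dots,n\}$ that vanish outside a set of at most $q$ types. For each choice, start from
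$$R=\{y:\ y\text{ does not conflict with }v,\ \ a_{\tau(u)}>0\text{ for all }u\in A(y)\},\qquad C=\{z\in S:b_{\tau(z)}>0\}.$$
Recursively apply the first applicable rule.

1. If a slack is negative, abandon the branch.
2. If some $y\in R$ violates (T4), branch in two. Either delete $y$ from $R$, or *commit* to $y$ by deleting from $C$ all nodes with which it conflicts.
3. If some $z\in C$ violates (T4), branch in two. Either delete $z$ from $C$, or *commit* to $z$ by deleting $N(z)$ from $R$.
4. Otherwise test the tolerant criterion, and accept if it holds.

Property (a) follows from Theorem 3.2.

**The size of the search.** The at most $4q$ relevant integers $s_\tau,t_\tau,u_\tau,|I_\tau|$ are at most $n$ and never increase. Each commitment reduces one of them by more than $\delta$ times its value. In rule 3, it is $s_\tau$. In rule 2, more than $\delta w(D)$ nodes leave a cell $D$. Both integers whose minimum is $w(D)$ decrease by at least that number, so the claim holds for the smaller one.

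A branch therefore makes $O(q\delta^{-1}\log n)=O(q\log^2n)$ commitments. It has at most $2n$ steps, because each step shrinks $R$ or $C$. Break ties in a fixed order. A branch is then determined by the positions of its commitments, so there are $n^{O(q\log^2n)}$ branches.

**The test at a leaf.** Conditions (T1), (T4) and (T5) are counts. Disjoint treks are vertex-disjoint paths in a reversed copy of the graph followed by a forward copy. So $k$ and (T3) each require one maximum flow.

Suppose no latent node has an observed parent. Then every directed path ending in $J$ lies in $G_{\rm lat}$. Hence (T2) is also a single maximum flow, through a reversed copy of $G_{\rm lat}$ followed by $G$.

In other graphs we test (8) instead, which avoids the integer program of [2]. Evaluate $B$ and the vectors $c_h$ at a random integer point, and reject the leaf if they are undefined there. Specialisation cannot increase the rank, so there is no false acceptance. The minors are quotients of polynomials of degree polynomial in $n$. By the Schwartz–Zippel lemma, coordinates with $O(n)$ bits give a false rejection with probability at most $4^{-n}$.

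**Completeness.** Let $(Y,Z,H_1,H_2)$ be a witness of width at most $q$, and put $Y^+=A(Y)$. Let $a_\tau$ and $b_\tau$ count the nodes of type $\tau$ in $Y^+$ and $Z$. No node of $Y^+$ conflicts with a node of $Z\cup\{v\}$. So initially $Y^+\subseteq R$ and $Z\subseteq C$.

Follow the branch that commits to $y$ exactly when $y\in Y^+$, and to $z$ exactly when $z\in Z$. Both inclusions persist. Since $Y^+\cap Z=\emptyset$, no slack becomes negative. The branch reaches rule 4, where (T1) and (T4) hold.

We claim that $k=|Z|$ there. Take a latent trek from $u\in A(R)$ to $h\in J$. It avoids $E$. Replace $u$ by a node of $Y^+$ of the same type, and append an edge from $h$ to $Z\cup\{v\}$. The new trek is blocked, by (ii). It has the same latent nodes on each side, so the original trek is blocked too. Hence $k\le|Z|$.

The $|Z|$ treks of (iii) that end in $Z$ avoid $E$, since a latent trek through $E$ would not be blocked. Deleting their last edges gives disjoint latent treks to $J$. So $k=|Z|$. These treks give (T3), and the whole system, shortened in this way, gives (T2).

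It remains to check (T5). Every conflict in $R(\tau)\times D$ has its first node outside $Y^+$ or its second node outside $Z$. We have $|R(\tau)\setminus Y^+|=s_\tau$. We also have $|D\setminus Z|\le w(D)$. Indeed, if $D$ has type $\sigma$, then $|D\setminus Z|\le\min(t_\sigma,|D|)$. If $D$ is outer, then $D\setminus Z$ avoids $Y^+\cup Z$, so it has at most $u_\sigma$ nodes. By (T4), the number of conflicts is at most
$$s_\tau\cdot\delta w(D)+w(D)\cdot\delta s_\tau .$$
This is (T5), so the leaf accepts. □

**Corollary 4.2.** *Suppose the observed nodes of $G$ have at most $q$ types with respect to $E_2$. In time $n^{O(q\log^2 n)}$ one can compute a set of solved nodes containing every node that repeated use of the LSC certifies, with no bound on the separators. In particular, the set is all of $\mathcal O$ if $G$ is LSC-identifiable. The algorithm is deterministic if no latent node has an observed parent. Otherwise the containment holds with probability at least $1-2^{-n}$.*

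*Proof.* Start with $S=\emptyset$, and add accepted nodes until no node is accepted. If some node certified by the LSC is missing from $S$, the first such node in the order of certification has a witness over $S$. By Lemma 2.2, it has one of width at most $q$, so Theorem 4.1 applies. There are at most $n$ rounds. □

**Corollary 4.3.** *Let every latent node of $G$ be a source. In deterministic time $n^{O(2^m\log^2n)}$ one can compute a set of solved nodes containing every node certified by repeated use of witnesses in which the nodes of $H_1\cup H_2$ have at most $m$ distinct sets of children.*

*Proof.* Each $h\in H=H_1\cup H_2$ is the top of a trek from $Y$ to $Z$. By (ii), every latent node with the same children as $h$ also belongs to $H$. So there are at most $(n+1)^m$ candidates for $H$. For each candidate, apply Theorem 4.1 with $E=\mathcal L\setminus H$ and $q=2^m$. Iterate as in Corollary 4.2. □

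## 5. Controls

Write $x\leftrightarrow x'$ for a latent source whose children are $x$ and $x'$. In this section $E=E_2$.

**5.1. The LSC itself is hard with one type.** NP-completeness for general latent-factor graphs is due to [3]. The following reduction shows that hardness persists in the class of Corollary 4.2.

**Proposition 5.1.** *Deciding LSC-identifiability is NP-hard for acyclic graphs with one type, one edge between observed nodes, and only source latent nodes.*

*Proof.* It is NP-complete to decide whether a bipartite graph with sides $V_1,V_2$ contains $K_{r,r}$ [14, problem GT24]. We may assume $r\ge1$ and that both sides are nonempty.

Take observed nodes $V_1\cup V_2\cup\{p,v\}$, the edge $p\to v$, and $r$ latent sources that are parents of every observed node. Add $x\leftrightarrow x'$ for every pair in $V_1$, for every non-edge between $V_1$ and $V_2$, and for every pair in $V_2\times\{v\}$. All nodes other than $v$ have the empty witness.

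A copy of $K_{r,r}$ with sides $V_1',V_2'$ gives a witness for $v$. Take $Y=V_1'\cup\{p\}$ and $Z=V_2'$, let $H_1=\emptyset$, and let $H_2$ consist of the $r$ factors.

Conversely, take a witness for $v$ whose separator avoids $E_2$. The separator contains all $r$ factors, so $|Z|\ge r$ and $|Y|\ge r+1$. No node of $Y$ conflicts with $v$, so $Y\subseteq V_1\cup\{p\}$. No node of $Y$ conflicts with a node of $Z$, and $p\notin Z$. Hence $Z\subseteq V_2$, and $(Y\cap V_1)\times Z$ is complete. □

Thus the time bound of Corollary 4.2 is unattainable for the LSC itself, unless every problem in NP has a quasi-polynomial algorithm.

**5.2. The tolerant criterion identifies more.** Take observed nodes $x_1,\dots,x_{2r+1},v$ and $r$ latent sources that are parents of all of them. Add the edge $x_1\to v$, and add $x_i\leftrightarrow x_{i+1}$ for $1\le i\le 2r$.

A witness for $v$ avoiding $E_2$ would partition this path into nonempty sets $Y$ and $Z$ with no conflict between them. So the LSC fails.

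Now let $R=C=S=\{x_1,\dots,x_{2r+1}\}$, with both quotas equal to $r$. Then $k=r$, and (T1)–(T3) hold. The slack $s$ and the inner budget both equal $r+1$, and the outer cell is empty. Each node has at most three conflicts. So (T4) and (T5) hold once $\delta(r+1)\ge3$, which is true for all large $r$.

**5.3. Some sparsity is necessary.** In the same graph take $r=1$, and add $x_1\leftrightarrow x_3$. Conditions (T1)–(T3) still hold, but the effect of $x_1$ on $v$ is not identifiable. A small change in it can be offset in $\operatorname{Cov}(X_{x_i},X_v)$ by changing the three factor loadings of the $x_i$. The error variances and correlations then restore all remaining covariances.

## 6. What remains open

**6.1. Polynomial time and many types.** We do not know whether a deterministic polynomial-time algorithm can achieve Corollary 4.2, even for one type. One logarithm in the exponent comes from the union bound in Lemma 3.3. The other counts the scales through which the slacks decrease. For graphs with many types, the obstacle is (4), which imposes linear relations on loading vectors with a common support.

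**6.2. Formulas.** The spaces $T_z$ are identified, but Lemma 2.4 does not express them efficiently in the covariances. It is open whether the effects certified by Theorem 3.2 can be computed from the covariance matrix in quasi-polynomial time.

## 7. Verification

Nothing in this paper has been machine-checked, and no statement rests on a computation. Beyond textbook facts, the proofs use the factorisation (1) from [2] and the trek separation theorem, which is proved in [12] for acyclic graphs and in [13] in general. Proposition 5.1 also uses the hardness of finding a balanced biclique.
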